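\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Rd}{\mathbb{R}^{d}}
\newcommand{\fest}{\widehat{f}_{n,R}}
\DeclareMathOperator{\var}{var}

\begin{document}

\begin{center}
{\bf\LARGE Risk Bounds for the Fourier Density Estimator\\[4pt]
via a Single Power Law}

\vspace{.2in}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We give a short proof of the theorem of Ho and Walker on the bias and variance of the multivariate Fourier density estimator. Supersmooth and ordinary smooth densities are covered by one calculation, in which the only function integrated is a power. The constants are explicit, and the supersmooth bias bound improves on the original when the order exceeds one. Derivatives and regression are also discussed.
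\end{abstract}

\section{Introduction}

The accuracy of a kernel density estimator depends on how much of the smoothness of the density the kernel is able to exploit. Kernel estimators go back to \citet{Rosenblatt} and \citet{Parzen}. For the Fourier, or sinc, kernel $\sin(u)/(\pi u)$, the error is governed by the tail of the characteristic function; see \citet{Davis75,Davis77}, \citet{HU} and \citet{GHU}. Related analyses are those of \citet{PR} for multivariate flat-top kernels and \citet{BT} for deconvolution.

In $d$ dimensions, with $R>0$ and $B_R=[-R,R]^d$, the Fourier kernel is
\begin{equation}\label{eq:kernel}
K_R(u)=\prod_{j=1}^d\frac{\sin(Ru_j)}{\pi u_j}
=\frac{1}{(2\pi)^d}\int_{B_R}e^{-\mathrm{i}s^\top u}\,ds .
\end{equation}
An i.i.d.\ sample $X_1,\ldots,X_n$ from a density $p_0$ on $\Rd$ then gives the \emph{Fourier density estimator}
\[
\fest(x)=\frac1n\sum_{i=1}^n K_R(x-X_i).
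\]
The main theorem of \citet{HW}, their Theorem~1, bounds its bias and variance when $p_0$ is supersmooth of order $\alpha$ or ordinary smooth of order $\beta$. Their later results either invoke this theorem or repeat its proof.

Most of that proof is spent on tail integrals, of which there are three: one for $\alpha\geq1$, one for $\alpha<1$, and one for the ordinary smooth case. The second needs an integration by parts, after which the remainder is absorbed into the left side. Two other arguments in the literature stop short of the theorem. The brief univariate argument of \citet[Theorems~9 and~10]{HU} assumes a finite exponential moment of the characteristic function. Under the hypothesis of Ho and Walker this is guaranteed only with a smaller constant in the exponent, and so the rate is lost. The Riemann sum method of \citet{HW21} gives polynomial rates for sums and products of univariate functions.

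The idea used here is that, beyond the cut-off $R$, a supersmooth tail lies below an ordinary smooth one whose order depends on $R$:
\begin{equation}\label{eq:idea}
e^{-C_1t^\alpha}\leq e^{-C_1R^\alpha}\Bigl(\frac Rt\Bigr)^{b},
\qquad b=C_1\alpha R^\alpha .
\end{equation}
This is just $1+\log y\leq y$. The easiest of the three integrals therefore does the work of the other two.

\paragraph{Contribution.}
We prove Theorem~1 of \citet{HW}, for all $d$, $\alpha$ and $\beta$ in its statement, from \eqref{eq:idea}, Fourier inversion and Plancherel's identity. There is no division into ranges of $\alpha$, no integration by parts, no special function and no asymptotic evaluation. The factor $R^{\max\{1-\alpha,0\}}$ in the original comes out as $R^{1-\alpha}$.

The ingredients are known, and what we contribute is their use to merge the cases. Bounding the bias by a Fourier tail is classical; see \citet{Davis75} and \citet[Lemma~5]{HU}. The union bound over coordinates and the second moment bound on the variance are as in \citet{HW}. The integral of \eqref{eq:idea} is equivalent to the incomplete gamma inequality $\Gamma(a,z)\leq z^ae^{-z}/(z-a)$ for $z>a>0$, which \citet[Lemma~9]{Riabiz} derive from the same convexity. \citet{Baricz} likewise bound the tail of a geometrically concave density by a tangent power law. Our proofs do not rely on any of these results.

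\paragraph{Organization.}
Section~\ref{sec:density} states the theorem, the rates it implies, and its version for derivatives. Section~\ref{sec:regression} turns to regression, where the original statement needs a correction. All proofs are collected in Section~\ref{sec:proofs}; the one for the main theorem, in Section~\ref{sec:mainproof}, is independent of the others. Section~\ref{sec:discussion} has closing remarks.

\paragraph{Notation.}
For $h\in\mathbb{L}_1(\Rd)$ we write $\widehat h(s)=\int e^{\mathrm{i}s^\top t}h(t)\,dt$, and $\|h\|_\infty$ is the essential supremum of $|h|$. We use two textbook facts \citep[Chapter~I]{SW}. \emph{Inversion:} if $h$ and $\widehat h$ are integrable, then $h(x)=(2\pi)^{-d}\int e^{-\mathrm{i}s^\top x}\,\widehat h(s)\,ds$ for almost all $x$, and for all $x$ if $h$ is continuous. \emph{Plancherel's identity:} if $h\in\mathbb{L}_1\cap\mathbb{L}_2$, then $\int|\widehat h|^2=(2\pi)^d\int|h|^2$. The constants $C$ and $C'$ may vary between occurrences. They depend on $d$ and on the parameters in the hypotheses, but never on $n$, $R$ or $x$.

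\section{Fourier density estimator}\label{sec:density}

The two smoothness classes in the theorem differ only in the choice of a univariate envelope, so we define them together.

\begin{definition}\label{def:smooth}
Suppose that, for some constant $A$,
\begin{equation}\label{eq:envelope}
|\widehat{p_0}(s)|\leq A\prod_{j=1}^d w(s_j)\qquad\text{for all } s\in\Rd .
\end{equation}
(1) If $w(t)=\exp(-C_1|t|^\alpha)$ with $C_1,\alpha>0$, then $p_0$ is upper-supersmooth of order $\alpha$.

\noindent
(2) If $w(t)=1/(1+|t|^\beta)$, then $p_0$ is upper-ordinary smooth of order $\beta$.
\end{definition}

\noindent
We always take $\beta>1$, so $w$ is even and integrable in both cases. Put
\[
W=\frac1{2\pi}\int_{-\infty}^\infty w(t)\,dt,
\qquad
\kappa=\frac{A\,d\,W^{d-1}}{\pi}.
\]
For $d=1$, Ho and Walker also allow the condition $|\widehat{p_0}(t)|\leq c/|t|^\beta$. Since $|\widehat{p_0}|\leq1$, it falls under (2) with $A=1+c$. Their further hypothesis $\|p_0\|_\infty<\infty$ holds automatically, because inversion gives $\|p_0\|_\infty\leq AW^d$.

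\subsection{Bias and variance of Fourier density estimator}

Here is Theorem~1 of \citet{HW}, with explicit constants.

\begin{theorem}\label{thm:main}
(a) Let $p_0$ be upper-supersmooth of order $\alpha>0$. If $C_1\alpha R^\alpha>1$, then for almost all $x$,
\[
\bigl|\E[\fest(x)]-p_0(x)\bigr|\leq\frac{\kappa R\exp(-C_1R^\alpha)}{C_1\alpha R^\alpha-1}.
\]
(b) Let $p_0$ be upper-ordinary smooth of order $\beta>1$. For every $R>0$ and almost all $x$,
\[
\bigl|\E[\fest(x)]-p_0(x)\bigr|\leq\frac{\kappa R^{1-\beta}}{\beta-1}.
\]
In both cases the bias bound holds at every $x$ if $p_0$ is continuous. Moreover, for all $R>0$ and all $x$,
\[
\var[\fest(x)]\leq\frac{\|p_0\|_\infty}{\pi^d}\cdot\frac{R^d}{n}.
\]
\end{theorem}

\noindent
We prove this in Section~\ref{sec:mainproof}. To read off the original form of part (a), let $R\geq\max\{1,(2/(C_1\alpha))^{1/\alpha}\}$. The denominator is then at least $C_1\alpha R^\alpha/2$, so the bias is at most
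\[
\frac{2\kappa}{C_1\alpha}\,R^{1-\alpha}e^{-C_1R^\alpha}
\leq\frac{2\kappa}{C_1\alpha}\,R^{\max\{1-\alpha,0\}}e^{-C_1R^\alpha}.
\]
Adding the squared bias to the variance gives the following rates for the pointwise mean squared error.

\medskip\noindent
(i) In the supersmooth case, the choice $2C_1R^\alpha=\log n$ gives the rate $n^{-1}(\log n)^{\max\{d,\,2-2\alpha\}/\alpha}$.

\medskip\noindent
(ii) In the ordinary smooth case, the choice $R^{d+2(\beta-1)}=n$ gives the rate $n^{-2(\beta-1)/(2(\beta-1)+d)}$.

\medskip
Passing to a power law costs nothing asymptotically, even in the constant. For $0<\alpha\leq2$, take the product of symmetric stable densities with $\widehat{p_0}(s)=\prod_j\exp(-C_1|s_j|^\alpha)$, so that $A=1$. Its absolute bias at $x=0$ is exactly $W^d-(W-\tau)^d$, where $\tau=\pi^{-1}\int_R^\infty w$. As $R\to\infty$ this is equivalent to $dW^{d-1}\tau$, and l'H\^opital's rule gives $\pi\tau\sim R^{1-\alpha}e^{-C_1R^\alpha}/(C_1\alpha)$. Hence the ratio of the two sides in part (a) tends to one.

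\subsection{Derivatives of Fourier density estimator}

Differentiating $k$ times only lowers the order of the power law by $k$, so no new integral is needed.

\begin{corollary}\label{cor:derivatives}
Let $\gamma$ be a multi-index with $|\gamma|=k$, and take the continuous version of $p_0$.

\noindent
(a) If $p_0$ is upper-supersmooth of order $\alpha>0$, then for $R\geq C'$,
\[
\sup_x\bigl|\E[\partial^\gamma\fest(x)]-\partial^\gamma p_0(x)\bigr|\leq CR^{k+1-\alpha}\exp(-C_1R^\alpha).
\]
(b) If $p_0$ is upper-ordinary smooth of order $\beta>k+1$, the same supremum is at most $CR^{k+1-\beta}$ for all $R>0$.

\noindent
In both cases, $\var[\partial^\gamma\fest(x)]\leq\|p_0\|_\infty R^{d+2k}/(\pi^dn)$ for all $x$.
\end{corollary}

\noindent
See Section~\ref{sec:derivproof} for the proof. Taking the maximum of the biases and the sum of the variances over the $d^k$ entries of $\nabla^k\fest$ recovers Theorem~3 of \citet{HW}.

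\section{Nonparametric regression}\label{sec:regression}

Let $Y_i=m(X_i)+\epsilon_i$, where the errors are i.i.d., independent of the design, and have mean $0$ and variance $\sigma^2<\infty$. The Fourier regression estimator is
\[
\widehat m(x)=\frac{\widehat a(x)}{\fest(x)},
\qquad
\widehat a(x)=\frac1n\sum_{i=1}^nY_iK_R(x-X_i),
\]
with $\widehat m(x)=0$ if the denominator vanishes. Theorem~9 of \citet{HW} states a finite bound on its mean squared error, under the hypotheses of Corollary~\ref{cor:regression} below. That statement cannot hold as written, because the kernel changes sign and the denominator can come arbitrarily close to zero. The next example meets all of its hypotheses.

\begin{proposition}\label{prop:infinite}
Let $d=1$, let $p_0$ be the standard normal density, and let $m\equiv0$ and $\sigma>0$. Then $\E[(\widehat m(x)-m(x))^2]=\infty$ for all $n\geq2$, $R>0$ and $x\in\mathbb{R}$.
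\end{proposition}

\noindent
The rate announced by Ho and Walker is nevertheless correct, for the same estimator, once the loss is capped.

\begin{corollary}\label{cor:regression}
Let $p_0$ be upper-supersmooth of order $\alpha>0$. Suppose that $mp_0$ is integrable, that $\|m^2p_0\|_\infty<\infty$, and that
\[
|\widehat{mp_0}(s)|\leq Q(|s_1|,\ldots,|s_d|)\exp\Bigl(-C_1\sum_{j=1}^d|s_j|^\alpha\Bigr)
\]
for a polynomial $Q$ of degree $k$ with non-negative coefficients. Then, for $R\geq C'$ and almost all $x$ with $p_0(x)>0$,
\[
\E\bigl[\min\{(\widehat m(x)-m(x))^2,1\}\bigr]
\leq\frac{C(1+|m(x)|)^2}{p_0^2(x)}
\Bigl(R^{2(k+1-\alpha)}e^{-2C_1R^\alpha}+\frac{R^d}{n}\Bigr).
\]
\end{corollary}

\noindent
These two statements are proved in Sections~\ref{sec:infproof} and~\ref{sec:regproof}. With $2C_1R^\alpha=\log n$, Markov's inequality shows that $\widehat m(x)$ converges to $m(x)$ in probability at the rate $n^{-1/2}$, up to a power of $\log n$.

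\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:mainproof}

In both parts there are $M$ and $b>1$ such that
\begin{equation}\label{eq:power}
w(t)\leq M(R/t)^b\qquad\text{for } t\geq R.
\end{equation}
In part (b), take $M=R^{-\beta}$ and $b=\beta$. In part (a), take $M=e^{-C_1R^\alpha}$ and $b=C_1\alpha R^\alpha$: the inequality $y\geq1+\log y$ at $y=(t/R)^\alpha$, multiplied by $C_1R^\alpha$, reads $C_1t^\alpha\geq C_1R^\alpha+b\log(t/R)$, which is \eqref{eq:power}.

By \eqref{eq:kernel} and Fubini's theorem, $\E[\fest(x)]=(2\pi)^{-d}\int_{B_R}e^{-\mathrm{i}s^\top x}\,\widehat{p_0}(s)\,ds$. By \eqref{eq:envelope}, $\widehat{p_0}$ is integrable, so the same expression with $\Rd$ in place of $B_R$ equals $p_0(x)$ almost everywhere, and everywhere if $p_0$ is continuous. The complement of $B_R$ is covered by the $2d$ half-spaces $\{\pm s_j>R\}$. Therefore
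\begin{equation}\label{eq:bias}
\begin{aligned}
\bigl|\E[\fest(x)]-p_0(x)\bigr|
&\leq\frac{A}{(2\pi)^d}\int_{\Rd\setminus B_R}\prod_{j=1}^dw(s_j)\,ds
\leq\frac{2dA(2\pi W)^{d-1}}{(2\pi)^d}\int_R^\infty w(t)\,dt\\
&\leq\kappa M\int_R^\infty\Bigl(\frac Rt\Bigr)^b dt
=\frac{\kappa MR}{b-1}.
\end{aligned}
\end{equation}
The two choices of $(M,b)$ give the two bias bounds. Finally, by independence and Plancherel's identity for the indicator of $B_R$,
\begin{equation}\label{eq:variance}
\var[\fest(x)]\leq\frac1n\E[K_R^2(x-X_1)]
\leq\frac{\|p_0\|_\infty}{n}\int K_R^2
=\frac{\|p_0\|_\infty}{n}\cdot\frac{(2R)^d}{(2\pi)^d}.
\end{equation}
This completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:derivatives}}\label{sec:derivproof}

Put $w_k(t)=\max\{1,|t|\}^kw(t)$. This function is even and integrable, and $|s^\gamma\widehat{p_0}(s)|\leq A\prod_jw_k(s_j)$. We may therefore differentiate \eqref{eq:kernel} and the inversion formula under the integral sign, which inserts the factor $(-\mathrm{i}s)^\gamma$. For $R\geq1$, the envelope $w_k$ satisfies \eqref{eq:power} with $(MR^k,b-k)$ in place of $(M,b)$. If $b>k+1$, the chain \eqref{eq:bias} for $w_k$ thus bounds the bias by
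\begin{equation}\label{eq:weighted}
\frac{A}{(2\pi)^d}\int_{\Rd\setminus B_R}\prod_{j=1}^dw_k(s_j)\,ds\leq\frac{CMR^{k+1}}{b-k-1}.
\end{equation}
Part (a) follows once $R\geq1$ and $b=C_1\alpha R^\alpha\geq2(k+1)$, and part (b) follows for $R\geq1$. For $R<1$ in part (b), the left side of \eqref{eq:weighted} is bounded by a constant, while $R^{k+1-\beta}>1$. For the variance, use \eqref{eq:variance} with $\partial^\gamma K_R$ in place of $K_R$, noting that $\int(\partial^\gamma K_R)^2=(2\pi)^{-d}\int_{B_R}|s^\gamma|^2\,ds\leq R^{d+2k}/\pi^d$. \qed

\subsection{Proof of Proposition~\ref{prop:infinite}}\label{sec:infproof}

Write $Z_i=K_R(x-X_i)$. Whenever $\sum_iZ_i\neq0$,
\[
\E[\widehat m(x)^2\mid X_1,\ldots,X_n]=\sigma^2\,\frac{\sum_iZ_i^2}{(\sum_iZ_i)^2}.
\]
Let $-\mu<0$ be the minimum of $K_R$. The set $\{u:0<K_R(x-u)<\mu/n\}$ is open and non-empty, so with positive probability it contains $X_2,\ldots,X_n$. Fix such values and put $T=Z_2+\cdots+Z_n\in(0,\mu)$. By the intermediate value theorem, the function $u\mapsto K_R(x-u)+T$ has a zero $u_0$. This function is analytic and non-constant, so its zeros form a null set. Also $|K_R'|\leq R^2$ by \eqref{eq:kernel}, so $|K_R(x-u)+T|\leq R^2|u-u_0|$. Integrating over $X_1$ gives
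\[
\E[\widehat m(x)^2\mid X_2,\ldots,X_n]\geq\frac{\sigma^2Z_2^2}{R^4}\int\frac{p_0(u)}{(u-u_0)^2}\,du=\infty
\]
on an event of positive probability. \qed

\subsection{Proof of Corollary~\ref{cor:regression}}\label{sec:regproof}

We omit the argument $x$ and write
\[
U=\widehat a-mp_0,\qquad V=\fest-p_0,\qquad D=\widehat m-m,\qquad
\rho=R^{2(k+1-\alpha)}e^{-2C_1R^\alpha}+\frac{R^d}{n}.
\]
Take $R\geq1$ with $C_1\alpha R^\alpha\geq2(k+1)$. Theorem~\ref{thm:main} gives $\E[V^2]\leq C\rho$.

The mean of $\widehat a$ is the convolution of $K_R$ with $mp_0$, and $|\widehat{mp_0}(s)|\leq Q(1,\ldots,1)\prod_jw_k(s_j)$. Fubini's theorem and inversion apply to $mp_0$ as they did to $p_0$, so \eqref{eq:weighted} gives $|\E[U]|\leq CR^{k+1-\alpha}e^{-C_1R^\alpha}$ almost everywhere. As in \eqref{eq:variance}, $\var[U]\leq\|(m^2+\sigma^2)p_0\|_\infty R^d/(\pi^dn)$. Hence $\E[U^2]\leq C\rho$ as well.

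If $\fest\neq0$, then $p_0D=U-mV-DV$. Dividing by $\max\{|D|,1\}$ yields
\[
p_0\min\{|D|,1\}\leq|U|+(1+|m|)\,|V|.
\]
This also holds if $\fest=0$, since then $|V|=p_0$. Square and take expectations. \qed

\section{Discussion}\label{sec:discussion}

The bias bound \eqref{eq:bias} uses three numbers attached to the envelope: its total mass, and the height $M$ and order $b$ of a power law that dominates it beyond the cut-off. From this point of view, the two classes in Definition~\ref{def:smooth} differ only in whether $b$ stays fixed or grows with $R$.

The same proof applies to any positive, even and integrable envelope for which $\log w(t)$ is a differentiable concave function of $\log t$. The tangent line at $\log R$ gives \eqref{eq:power} with $M=w(R)$ and $b=-Rw'(R)/w(R)$, and \eqref{eq:bias} holds whenever $b>1$. This includes rates of decay between the two classes. We have not re-examined the results of \citet{HW} on concentration, confidence bands, deconvolution, modes or dependent data.

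\end{document}
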